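# Limits to the Sparse Representation of Sampled Mutilated Sobolev Functions

Claude

*Autonomous unpublished manuscript*

We show that the sparsity which ridgelets achieve for functions with a jump across a hyperplane is lost when these functions are sampled. Let $d\ge2$, $s>d/2$ and $f(x)=1_{\{u\cdot x>b\}}g(x)$, with $g\in H^s$ supported in the unit cube. By a theorem of Candès, the ridgelet coefficients of $f$ beyond the $n$ largest have norm $O(n^{-s/d})$. Now restrict $f$ to $N^d$ points whose mutual distances are at least of order $1/N$, and analyze it in any frame whose bounds have a bounded ratio. We prove that for large $N$ and each $n\le cN^{d-1}$, some hyperplane makes the corresponding norm at least $c(N+n)^{-1/2}$, even for a fixed $g\in C^\infty$. On the square lattice this is sharp: the best exponent that holds uniformly in $N$ is $1/2$, and the discrete Fourier basis attains it. For independent uniform points the best exponent is, with high probability, the wavelet exponent $1/(2d-2)$. Replacing lattice samples by averages against a bounded, compactly supported kernel does not allow an exponent above $1/2$.

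**Key Words and Phrases.** Ridgelets, digital ridgelet transforms, frames, sampling, lower bounds, nonlinear approximation, sparsity.

**AMS subject classifications:** 41A46, 42C15, 94A20.

## 1 Introduction

### 1.1 Linear singularities in the continuum

A jump across a hyperplane need not make a function harder to represent. Let $Q=[0,1]^d$, $d\ge2$, let $H(t)=1_{\{t>0\}}$, and consider the class of mutilated Sobolev functions

$$\mathcal F^s=\{H(u\cdot x-b)g(x):\ u\in S^{d-1},\ b\in\mathbb R,\ \operatorname{supp}g\subset Q,\ \|g\|_{H^s}\le1\}.$$

For a sequence $\alpha$ with decreasing rearrangement $|\alpha|_{(n)}$, put

$$\|\alpha\|_{w\ell_p}=\sup_{n\ge1}n^{1/p}|\alpha|_{(n)},\qquad \sigma_n^2=\sum_{m>n}|\alpha|_{(m)}^2,\qquad R(\epsilon)=\sum_i\min(|\alpha_i|^2,\epsilon^2).$$

These measures of sparsity are related, for $0<p<2$, by

$$\|\alpha\|_{w\ell_p}\asymp\sup_{n\ge0}(n+1)^{1/p-1/2}\sigma_n,\qquad R(\epsilon)\le n\epsilon^2+\sigma_n^2. \tag{1.1}$$

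Candès [5, Theorem 4.1] proved that for each $s>0$, the coefficients in a sufficiently regular ridgelet frame of $L_2(Q)$ obey

$$\sup_{f\in\mathcal F^s}\|\alpha(f)\|_{w\ell_p}<\infty,\qquad 1/p=s/d+1/2. \tag{1.2}$$

Thus $\sigma_n=O(n^{-s/d})$, as if there were no jump. By comparison, Fourier series cannot go below $p=1$, nor wavelets below $p=2-2/d$. Related results hold for orthonormal ridgelets [5, 10], for tight ridgelet frames [20] and for $\alpha$-curvelets [23].

### 1.2 Sampled data

Images are finite arrays, and ridgelets have accordingly been given digital counterparts. Examples are the frame of Donoho and Flesia [11] and the orthonormal finite ridgelet transform of Do and Vetterli [8]. We ask whether any digital transform can satisfy (1.2) with a constant independent of the resolution.

Assume $s>d/2$, so that $g$ is continuous. A *design* is a set $X\subset Q$ of $M=N^d$ points, with the inner product

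$$\langle f,h\rangle_X=M^{-1}\sum_{x\in X}f(x)\overline{h(x)}.$$

It is *$\kappa$-separated*, $0<\kappa\le1$, if distinct points are at distance at least $\kappa/N$. The basic example is the lattice $X_N=\{0,1/N,\dots,1-1/N\}^d$.

An *$A$-frame* on $X$ is a finite or countable family $\Phi=(\phi_i)$ such that

$$A\|f\|_X^2\le\sum_i|\langle f,\phi_i\rangle_X|^2\le\|f\|_X^2. \tag{1.3}$$

We study the coefficients $\alpha_i=\langle f,\phi_i\rangle_X$. The frame may depend on $X$ in any way and may be arbitrarily redundant.

For an orthonormal basis, $\sigma_n$ is the error of best $n$-term approximation. In that case $R(M^{-1/2})$ is the risk of the ideal keep-or-kill estimator [13] when the samples carry independent noise of unit variance.

### 1.3 Earlier lower bounds

The standard way of bounding sparsity in all bases at once is to embed a large hypercube in the class [9, 18]. For $\mathcal F^s$ this gives $n^{-s/d}$, a bound which does not see the jump. Indeed, half-spaces cut out only polynomially many subsets of $X$, so the position of the jump can be encoded in $O(\log N)$ bits.

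Closer to our problem are the discrepancy bounds of Alexander [1] and of Chazelle, Matoušek and Sharir [7]. They show that sums of signed weights over half-spaces are large in quadratic mean. A quadratic mean cannot decide sparsity, however, since the sum of the squared coefficients is the same in all orthonormal bases. We need to know how much of this mean is carried by *small* values.

### 1.4 Achievements and overview

Our main result, in section 4, concerns one fixed smooth function cut by a random hyperplane. For large $N$, every $\kappa$-separated design, every $A$-frame and every $\epsilon>0$,

$$\mathbb E\,R(\epsilon)\ge c\,\min\big(N^{d-1}\epsilon^2,\ \epsilon,\ N^{-1}\big). \tag{1.4}$$

On the lattice, the three terms correspond to wavelets, to the Fourier basis and to ridgelets. This allows us to determine the order of

$$E_n=\inf_\Phi\ \sup_{f\in\mathcal F^s}\sigma_n(f),$$

where the infimum is over $A$-frames on $X_N$. For any fixed $A$ not exceeding the ratio $A_0$ of the lower to the upper ridgelet frame bound,

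$$E_n\asymp\begin{cases}n^{-s/d}+(N+n)^{-1/2},&1\le n\le cN^{d-1},\\ n^{-s/d},&CN^{d-1}\le n\le cN^d.\end{cases} \tag{1.5}$$

The continuum rate therefore lasts only until $n\approx N^{d/(2s)}$. The optimal error then stalls until $n\approx N$, decays at the Fourier rate, and drops back to the continuum rate at $n\approx N^{d-1}$.

Section 5 treats independent uniform points. There, with high probability, the error stalls in every $A$-frame until $n\approx N^{d-1}/\log N$.

The table lists the least $p$ for which $\mathcal F^s$ can have bounded $w\ell_p$ norms, uniformly in $N$ and with $A$ fixed. The first row is known, and the other two are proved here.

| Domain | Least $p$ | Attained by | Best worst-case $R(M^{-1/2})$ |
|---|---|---|---|
| continuum | $2d/(2s+d)$ | ridgelets | $M^{-2s/(2s+d)}$ |
| lattice | $1$ | Fourier basis | $M^{-1/2}$ |
| random points | $2-2/d$ | wavelets | $M^{-1/d}$, within a factor $\log M$ |

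In this sense, the two classical systems that ridgelets outperform in the continuum become optimal after sampling. Section 6 shows that pixel averages do not allow $p<1$ either, and section 7 discusses the scope of the results.

### 1.5 Methodology

We examine one frame element at a time. Its coefficient, as a function of the hyperplane, is a sum of weights over a half-space. Finite differences in $b$ turn this into a sum over a slab of width $h$, as in [7].

Take the spacing of the design as the unit of length. For a function in $L_2(\mathbb R^d)$, the slab sums have energy $O(h^{d+1})$. For weights on a separated set, they have energy of order $h$, however small $h$ is. The task is to show that this excess energy cannot sit on a few heavy slabs.

For separated designs we do this in three steps.

1. A duality argument bounds the mass of slabs of unit width in a suitable set of directions. It is an elementary bilinear case of the principle studied in [6].
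2. A split into high and low frequencies, in the manner of [16], bounds the energy on thin heavy slabs. The resulting constant is not small enough.
3. We tilt each heavy slab about one of its points. This produces many heavy slabs at a coarser scale, and supplies the missing small factor.

For random designs we use instead a sampling inequality of restricted isometry type. Its proof by level sets follows ideas from [4, 21].

## 2 Half-space sums

Throughout, $c$, $C$ and $N_0$ are positive constants depending only on $d,s,\kappa,A$, and on $p$ when it appears. We always assume $N\ge N_0$. The measure $du$ is the uniform probability on $S^{d-1}$, and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

Let $v$ be a finite complex measure supported in $\{|z|\le L\}$, with $L\ge1$. Define

$$F_v(u,b)=\int H(u\cdot z-b)\,dv(z),\qquad I_v(\theta)=\int\!\!\int_{-2L}^{2L}\min(|F_v|^2,\theta^2)\,db\,du.$$

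We shall often use that $I_v(\theta)$ is nondecreasing and $I_v(\theta)/\theta^2$ is nonincreasing. A function on a finite set is identified with an atomic measure, and $\|v\|$ is then its unnormalized $\ell_2$ norm.

Consider the step function

$$\psi(t)=c_\psi\sum_{l=0}^{d+2}(-1)^l\binom{d+2}{l}H\Big(t-\frac l{d+2}\Big),$$

normalized so that $\|\psi\|_2=1$. It is supported in $[0,1]$, and its moments of order $0,\dots,d$ vanish. For $0<h\le1$, put

$$T_hv(u,b)=\int\psi\Big(\frac{u\cdot z-b}{h}\Big)dv(z).$$

Wherever it is nonzero, $T_hv(u,b)$ is a fixed linear combination of the values $F_v(u,b+lh/(d+2))$, with second arguments in $[-2L,2L]$. Hence

$$\iint\min(|T_hv|^2,\theta^2)\,db\,du\le C\,I_v(\theta). \tag{2.1}$$

If $v$ has a density $\varphi\in L_2$, Plancherel's theorem in $b$ and the bound $|\hat\psi(t)|^2\le C|t|^{d-1}$ give

$$\|T_h\varphi\|_2^2=C\int|\hat\varphi(\xi)|^2h^2|\hat\psi(h|\xi|)|^2|\xi|^{1-d}d\xi\le Ch^{d+1}\|\varphi\|_2^2. \tag{2.2}$$

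We now relate these quantities to frames. Fix $g_0\in C^\infty(\mathbb R^d)$, supported in $Q$ and positive in its interior, with $g_0\le1$ and $\|g_0\|_{H^s}\le1$. Our test objects are

$$f_{u,b}(x)=H(u\cdot x-b)g_0(x).$$

The symbol $\mathbb E$ denotes the average over $u\in S^{d-1}$ and $|b|\le2\sqrt d$.

Let $N'=N/\kappa$ for a separated design, and $N'=N$ in sections 5 and 6. Put $Z=N'X$ and $L=\sqrt d\,N'$. Given an $A$-frame, define

$$\gamma(z)=g_0(z/N'),\qquad a_i(z)=M^{-1/2}\,\overline{\phi_i(z/N')},\qquad v_i=\gamma a_i.$$

The upper bound in (1.3), applied to $\phi_i$ and to indicators of points, gives

$$\|v_i\|\le\|a_i\|\le1,\qquad\sum_i\|a_i\|^2\le M. \tag{2.3}$$

The lower bound gives, for any function $\zeta$ on $Z$,

$$\sum_i\Big|\sum_zv_i(z)\zeta(z)\Big|^2\ge A\sum_z\gamma(z)^2|\zeta(z)|^2. \tag{2.4}$$

Finally, $\alpha_i(f_{u,b})=M^{-1/2}F_{v_i}(u,N'b)$, so that

$$\mathbb E\,R(\epsilon)=\frac1{4LM}\sum_iI_{v_i}(\epsilon\sqrt M). \tag{2.5}$$

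## 3 Small values of half-space sums

The following estimate involves a single set of weights. In this section, constants depend on $d$ alone.

**Theorem 3.1** *Let $Z\subset\{|z|\le L\}$, $L\ge1$, have mutual distances at least $1$, and put $V=L^{d/2-1}$. For every $v\in\ell_2(Z)$ with $\|v\|\le1$ and every $\theta>0$,*

$$I_v(\theta)\ge c\,\|v\|^2\min(\theta^2,\ \theta/V,\ 1). \tag{3.1}$$

The limit $\theta\to\infty$ is a quadratic bound of the kind found in [1, 7].

We prepare the proof with four lemmas. The first says that it suffices to find a portion of $v$ whose slab sums are mostly small.

**Lemma 3.2** *Let $w\ge0$ be a smooth function on the sphere with $\int w\,du=1$. There are $c_0,c>0$, depending on $w$ and $d$, with the following property. Let $\|v\|=1$ and $v'=\omega v$, where $0\le\omega\le1$ and $\sum\omega|v|^2\ge\delta>0$. If $h\le c_0\delta$ and*

$$\iint_{\{|T_hv'|>\eta\}}|T_hv'|^2\,w\,db\,du\le c_0\delta^2h, \tag{3.2}$$

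*then $I_v(\eta)\ge c\,\delta^4h$.*

**Proof of Lemma.** The autocorrelation $K(t)=\int\psi(t+r)\psi(r)\,dr$ is supported in $[-1,1]$ and satisfies $K(0)=1$. Its moments up to order $d$ vanish. For any weights $v,v'$,

$$\iint T_hv\,\overline{T_hv'}\,w=h\sum_{y,z}v(y)\overline{v'(z)}\int K\Big(\frac{u\cdot(y-z)}h\Big)w(u)\,du.$$

For a unit vector $e$, the density of $u\cdot e$ under $w\,du$ is smooth on $[-1/2,1/2]$, uniformly in $e$. For $h\le1/2$ and $y\ne z$, Taylor's formula therefore bounds the last integral by $C(h/|y-z|)^{d+2}$. Since $Z$ is separated, Schur's test yields

$$\Big|\iint T_hv\,\overline{T_hv'}\,w-h\sum_zv(z)\overline{v'(z)}\Big|\le Ch^2\|v\|\|v'\|. \tag{3.3}$$

Put $U=T_hv$ and $G=T_hv'$. By (3.3), both have squared norm at most $Ch$ in $L_2(w\,db\,du)$. If $c_0$ is small, (3.3) also gives $\iint|UG|w\ge3\delta h/4$.

By (3.2) and Cauchy–Schwarz, the set $\{|G|>\eta\}$ contributes at most $\delta h/4$ to this integral. The set $\{|G|\le\eta,\ |U|>\Lambda\eta\}$ contributes at most $\Lambda^{-1}\iint|U|^2w$, which is at most $\delta h/4$ for $\Lambda=C/\delta\ge1$. On the remaining set $|U|\le\Lambda\eta$, so (2.1) gives

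$$\delta h/4\le C\big(h\,I_v(\Lambda\eta)\big)^{1/2}\le C\Lambda\big(h\,I_v(\eta)\big)^{1/2}.$$

This is the claim. ∎

For $j=1,2$, let $\Gamma_j=\{u\in S^{d-1}:|u-e_j|\le1/2\}$, and let $\Gamma'_j$ be the concentric cap of radius $1/4$. Directions in $\Gamma_1$ and $\Gamma_2$ are uniformly transverse.

**Lemma 3.3** *If $\|v\|\le1$, there are functions $\omega_1,\omega_2\ge0$ on $Z$, with $\omega_1+\omega_2=1$, such that*

$$\sum_{|u\cdot z-b|\le1}\omega_j(z)|v(z)|\le CV\qquad(u\in\Gamma_j,\ b\in\mathbb R,\ j=1,2).$$

**Proof of Lemma.** Let $\mathcal C_j$ be the convex hull of the finitely many indicators of the sets $\{z\in Z:|u\cdot z-b|\le1\}$ with $u\in\Gamma_j$. By transversality and separation, two such slabs from different families share at most $CL^{d-2}=CV^2$ points. Thus, for $\zeta_j\in\mathcal C_j$,

$$\min_{\omega_1,\omega_2}\sum_z|v|(\omega_1\zeta_1+\omega_2\zeta_2)=\sum_z|v|\min(\zeta_1,\zeta_2)\le\Big(\sum_z\zeta_1\zeta_2\Big)^{1/2}\le CV.$$

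By the minimax theorem, one choice of $(\omega_1,\omega_2)$ works for all $(\zeta_1,\zeta_2)$. ∎

In the next two lemmas, $\Gamma'\subset\Gamma$ is one of the two pairs of caps and $\nu$ is a nonnegative function on $Z$. We write

$$P_h(u,b)=\sum_{|u\cdot z-b|\le h}\nu(z),\qquad J(h,\lambda,\Gamma)=\int_\Gamma\int_{\mathbb R}P_h^2\,1_{\{P_h>\lambda\}}\,db\,du.$$

Thus $J$ is the energy carried by slabs of mass greater than $\lambda$.

**Lemma 3.4** *Suppose that $\|\nu\|\le1$ and that $P_1\le CV$ on $\Gamma\times\mathbb R$. There is a constant $C_1\ge1$ such that*

$$J(k,C_1\theta,\Gamma)\le Ck\qquad\text{for }0<k\le\min(1,\theta/V).$$

**Proof of Lemma.** Take a Schwartz function $\chi$ on $\mathbb R$ with $\hat\chi=1$ on $[-1,1]$, and let $*$ denote convolution in $b$. We have $|1_{[-k,k]}*\chi|(t)\le Ck(1+|t|)^{-2}$. For $u\in\Gamma$, it follows that $|P_k*\chi|\le CkV\le C_1\theta/2$.

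Consequently $P_k\le2|P_k-P_k*\chi|$ wherever $P_k>C_1\theta$. By Plancherel's theorem and polar coordinates,

$$J(k,C_1\theta,\Gamma)\le C\int_{|\xi|\ge1}\frac{k^2}{(1+k|\xi|)^2}\,|\xi|^{1-d}\,|\hat\nu(\xi)|^2d\xi.$$

The integral of $|\hat\nu|^2$ over any unit ball is at most $C\|\nu\|^2$. To see this, convolve a modulation of $\nu$ with the indicator of $\{|z|<1/2\}$ and apply Plancherel's theorem, noting that the translates of this ball are disjoint. Covering the domain by unit balls, we obtain the bound $C\int_0^\infty k^2(1+kr)^{-2}dr=Ck$. ∎

To verify (3.2) we need a small constant in place of $C$. It comes from the following comparison of two scales.

**Lemma 3.5** *If $\lambda\ge\max\nu$ and $0<2h\le k\le1/16$, then*

$$J(h,2\lambda,\Gamma')\le C(h/k)^2J(10k,\lambda,\Gamma).$$

**Proof of Lemma.** Write $[t]_\lambda=t1_{\{t>\lambda\}}$ and $m_h(z,u)=P_h(u,u\cdot z)$. Observe that $P_h(u,b)\le m_{2h}(z,u)$ if $|b-u\cdot z|\le h$, and that $P_{10k}(u,b)\ge m_{5k}(z,u)$ if $|b-u\cdot z|\le5k$. Expanding one factor $P$ in the definition of $J$, we get

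$$J(h,2\lambda,\Gamma')\le2h\sum_z\nu(z)\int_{\Gamma'}[m_{2h}]_{2\lambda}\,du,\qquad J(10k,\lambda,\Gamma)\ge10k\sum_z\nu(z)\int_\Gamma[m_{5k}]_\lambda\,du.$$

It is therefore enough to show, for each fixed $z$, that

$$\int_{\Gamma'}[m_{2h}(z,u)]_{2\lambda}\,du\le C\,\frac hk\int_\Gamma[m_{5k}(z,u)]_\lambda\,du. \tag{3.4}$$

Let $S_u=\{y\in Z:|u\cdot(y-z)|\le2h\}$, and let $B_r$ be the closed ball of radius $r$ about $z$. For $y\ne z$, define the compact set

$$\Omega_y=\{u\in\Gamma':\ y\in S_u,\ \nu(S_u\cap B_{|y-z|})>\lambda\}.$$

Suppose that $u\in\Gamma'$ and $\nu(S_u)>2\lambda$. Let $r$ be the least radius with $\nu(S_u\cap B_r)\ge\nu(S_u)/2$. Since $\nu(z)\le\lambda$, we have $r>0$. The points $y\in S_u$ with $|y-z|\ge r$ carry at least half of $\nu(S_u)$, and $u\in\Omega_y$ for each of them. Hence

$$\int_{\Gamma'}[m_{2h}]_{2\lambda}\,du\le2\sum_{y\ne z}\nu(y)|\Omega_y|. \tag{3.5}$$

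Fix $y$, and put $D=|y-z|\ge1$ and $e=(y-z)/D$. Write $u=te+\sqrt{1-t^2}\,e'$, where $e'$ is a unit vector orthogonal to $e$. On $\Omega_y$ we have $|t|\le2h/D$. Form $\Omega_y^*$ by keeping all the vectors $e'$ that occur in $\Omega_y$ and letting $t$ range over $|t|\le k/D$. In this range $du$ is comparable to $dt\,de'$, so

$$|\Omega_y|\le C(h/k)|\Omega_y^*|. \tag{3.6}$$

Each $u^*\in\Omega_y^*$ lies within $4k/D\le1/4$ of some $u\in\Omega_y$. In particular, $u^*\in\Gamma$. Moreover, every $y'\in S_u\cap B_D$ satisfies

$$|u^*\cdot(y'-z)|\le2h+4k\le5k.$$

The slab which defines $m_{5k}(z,u^*)$ thus contains $y$ and has mass greater than $\lambda$. It follows that

$$\sum_{y\ne z}\nu(y)1_{\Omega_y^*}(u^*)\le1_\Gamma(u^*)\,[m_{5k}(z,u^*)]_\lambda.$$

Integrating this inequality and using (3.5) and (3.6) proves (3.4). ∎

**Proof of Theorem 3.1.** Since $I_v(\theta)=\|v\|^2I_{v/\|v\|}(\theta/\|v\|)$, we may assume $\|v\|=1$. There are two cases.

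*Case 1: the points where $|v|\le\theta$ carry at least half of $\sum|v|^2$.* Take $\omega_1,\omega_2$ from Lemma 3.3. For one value of $j$, the function $\omega=\omega_j1_{\{|v|\le\theta\}}$ satisfies $\sum\omega|v|^2\ge1/4$. Put

$$v'=\omega v,\qquad\nu=|v'|,\qquad k=\tfrac1{16}\min(1,\theta/V).$$

As $\max\nu\le\theta$, Lemmas 3.4 and 3.5 give

$$J(h,2C_1\theta,\Gamma_j')\le C(h/k)\,h\qquad(2h\le k).$$

Now $|T_hv'|\le\|\psi\|_\infty P_h$. We may therefore apply Lemma 3.2 with a fixed $w$ supported in $\Gamma'_j$, with $\delta=1/4$ and $\eta=2C_1\|\psi\|_\infty\theta$, and with $h$ a small constant multiple of $k$. We obtain $I_v(\theta)\ge cI_v(\eta)\ge c\min(1,\theta/V)$.

*Case 2: the points where $|v|>\theta$ carry at least half of $\sum|v|^2$.* Rank these points by decreasing $|v|$. For $m=1,2,4,\dots$, let $Y_m$ consist of those with rank in $[m,2m)$. The series $\sum m^{-1/(6d)}$ over dyadic $m$ converges, so some block satisfies

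$$\sum_{Y_m}|v|^2\ge\delta:=c\,m^{-1/(6d)}.$$

On this block $\theta<|v|\le m^{-1/2}$. Put $v'=v1_{Y_m}$ and $\eta=\|\psi\|_\infty m^{-1/2}$, so that $\eta\ge\theta$.

Let $\mathcal N(u,b)$ count the points of $Y_m$ with $|u\cdot z-b|\le h$. Then $|T_hv'|\le\eta\mathcal N$, and $|T_hv'|>\eta$ forces $\mathcal N\ge2$. Hence

$$\iint_{\{|T_hv'|>\eta\}}|T_hv'|^2\le2\eta^2\iint\mathcal N(\mathcal N-1)\le C\eta^2\sum_{y\ne z\in Y_m}\frac{h^2}{|y-z|}\le Ch^2m^{1-1/d}.$$

In the last step we used that the $l$th nearest neighbor of a point is at distance at least $c\,l^{1/d}$.

Lemma 3.2 now applies with $w=1$ and $h=c\delta^2m^{-1+1/d}$. It gives $I_v(\eta)\ge c\delta^6m^{-1+1/d}\ge c/m$. Therefore $I_v(\theta)\ge(\theta/\eta)^2I_v(\eta)\ge c\theta^2$, which finishes the proof. ∎

## 4 Main result

We can now bound the sparsity of an arbitrary frame.

**Theorem 4.1** *Let $X$ be a $\kappa$-separated design of $N^d$ points, $N\ge N_0$, and let $\Phi$ be an $A$-frame on $X$. For every $\epsilon>0$, the coefficients of $f_{u,b}$ satisfy*

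$$\mathbb E\,R(\epsilon)\ge c\min\big(N^{d-1}\epsilon^2,\ \epsilon,\ N^{-1}\big). \tag{4.1}$$

**Proof of Theorem 4.1.** By separation, at most $C(r+1/N)M$ points of $X$ lie within distance $r$ of $\partial Q$. Taking $r$ small shows that $\|g_0\|_X\ge c$. Applying (2.4) to indicators of points, we find

$$\sum_i\|v_i\|^2\ge AM\|g_0\|_X^2\ge cM.$$

Insert (3.1) in (2.5), with $\theta=\epsilon N^{d/2}$, $L\asymp N$ and $V\asymp N^{d/2-1}$. This gives $\mathbb E R(\epsilon)\ge cN^{-1}\min(N^d\epsilon^2,N\epsilon,1)$, as required. ∎

### 4.1 Finite approximations

**Corollary 4.2** *Under the assumptions of Theorem 4.1,*

$$\mathbb E\,\sigma_n(f_{u,b})^2\ge\frac c{N+n}\qquad(0\le n\le cN^{d-1}). \tag{4.2}$$

*In particular, for $0<p<1$,*

$$\sup_{u,b}\|\alpha(f_{u,b})\|_{w\ell_p}\ge c\,N^{(d-1)(1/p-1)}. \tag{4.3}$$

**Proof of Corollary.** Let $c_1\le1$ be the constant in (4.1). Suppose that $n\le c_1N^{d-1}/2$, and put $m=N+n$ and $\epsilon=c_1/(2m)$. Since $\epsilon\le1/N$, (1.1) and (4.1) give

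$$\mathbb E\sigma_n^2\ge\epsilon^2\big[\min(c_1N^{d-1},2m)-n\big]\ge\tfrac12\epsilon^2\min(c_1N^{d-1},2m).$$

This is at least $c/m$, because $m\le2N^{d-1}$. For (4.3), take $n\asymp N^{d-1}$ and use (1.1). ∎

### 4.2 Optimality

On the lattice these bounds are attained. Recall that $A_0$ is the ratio of the bounds of a ridgelet frame satisfying (1.2).

**Theorem 4.3** *Let $s>d/2$ and $X=X_N$.*

1. *In the discrete Fourier basis, $\sup_{f\in\mathcal F^s}\|\alpha(f)\|_{w\ell_1}\le C$.*
2. *For fixed $0<A\le A_0$ and $N\ge N_0$, the two-sided estimate (1.5) holds.*

The first assertion implies $R(\epsilon)\le C\epsilon$ in the Fourier basis. Together with (4.1) and (4.3), this gives the second row of the table.

For the proof we need a bound for discrete wavelets, which will also serve in section 5. The construction is that of [2, 17]. It relies on the following consequence of the Bramble–Hilbert lemma [14], Sobolev embedding and scaling. If $\Delta$ is a cube of side $\ell\le1$ and $r$ is an integer with $1\le r\le\lceil s\rceil$, then

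$$\inf_{\deg P<r}\|g-P\|_{L_\infty(\Delta)}\le C\ell^{\min(r,s)-d/2}\|g\|_{H^s(\Delta)}. \tag{4.4}$$

For disjoint cubes we also have $\sum_\Delta\|g\|_{H^s(\Delta)}^2\le C\|g\|_{H^s}^2$.

**Lemma 4.4** *Suppose that each slab of width $\ell\ge1/N$ contains at most $CM\ell$ points of $X$, and each cube of side $\ell\ge1/N$ at most $CM\ell^d+B$ points. Then $X$ carries an orthonormal basis in which, for $f\in\mathcal F^s$ and $1\le n\le M$,*

$$\sigma_n(f)^2\le C(1+Bn/M)\,n^{-2s/d}+Cn^{-1/(d-1)}1_{\{n<CN^{d-1}\}}. \tag{4.5}$$

**Proof of Lemma.** Let $2^{j_*}\le N<2^{j_*+1}$. For $j\le j_*$, let $\mathcal W_j$ consist of the restrictions to $X$ of piecewise polynomials of degree less than $\lceil s\rceil$ on the dyadic partition of level $j$. Let $\mathcal W_{j_*+1}$ be the space of all functions on $X$.

Choose orthonormal bases of $\mathcal W_0$ and of each $\mathcal W_{j+1}\ominus\mathcal W_j$, so that every element of the latter is supported in one cube of level $j$. We say that it is attached to this cube. By (4.4),

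$$\operatorname{dist}_X(g,\mathcal W_j)^2\le C(1+B2^{jd}/M)\,2^{-2js}\qquad(j\le j_*). \tag{4.6}$$

Call a cube *cut* if it meets the singular hyperplane. Given $j\le j'\le j_*$, keep the basis elements in $\mathcal W_j$ and those attached to cut cubes of level less than $j'$. There are at most $C2^{jd}+C2^{j'(d-1)}$ of them.

On an uncut cube, $f$ equals $g$ or $0$. The discarded elements attached to uncut cubes therefore contribute at most (4.6). The other discarded elements are supported in a slab of width $C2^{-j'}$. By Bessel's inequality they contribute at most $C2^{-j'}\|g\|_\infty^2$.

This last contribution disappears if we keep all elements attached to cut cubes. By the assumption on slabs, these number at most $CN^{d-1}$. Taking $2^{jd}\asymp n$ and $2^{j'(d-1)}\asymp\min(n,N^{d-1})$ proves (4.5), the case of bounded $n$ being trivial. ∎

**Proof of Theorem 4.3.** *The Fourier bound.* For $f=H(u\cdot x-b)g$ in $\mathcal F^s$, consider the trigonometric polynomials

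$$P(\xi)=M^{-1}\sum_{z\in\mathbb Z^d}g(z/N)e^{-iz\cdot\xi},\qquad P_+(\xi)=M^{-1}\sum_{z\in\mathbb Z^d}f(z/N)e^{-iz\cdot\xi}.$$

Since $g$ vanishes on $\partial Q$, the discrete Fourier coefficients of $f$ are $\alpha_k=P_+(2\pi k/N)$. By Poisson summation, $P$ is the periodization of $\hat g(N\xi)$. As $s>d/2$, it follows that

$$\|P\|_{L_1(\mathbb T^d)}\le M^{-1}\|\hat g\|_1\le C/M.$$

We next transfer Kolmogorov's weak type inequality to $\mathbb T^d$, as in the theory of conjugate functions on ordered groups [22, Chapter 8]. On the finite set $NX_N$, our half-space coincides with one of the form $\{q\cdot z>b'\}$, where $q\in\mathbb Z^d$. For each $\xi$, the function $t\mapsto P_+(\xi+tq)$ is then a one-sided frequency truncation of $t\mapsto P(\xi+tq)$. Such truncations are of weak type $(1,1)$ with an absolute constant. Integrating over $\xi$, we get

$$|\{|P_+|>\lambda\}|\le C/(M\lambda). \tag{4.7}$$

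Let $\mathcal M$ be the Hardy–Littlewood maximal operator. The frequencies of $P_+$ have length at most $\sqrt d\,N$. Peetre's inequality [15, Section 2.2] therefore gives

$$|P_+(\xi')|^{1/2}\le C\,\mathcal M(|P_+|^{1/2})(\xi)\qquad\text{for }|\xi-\xi'|\le2\pi\sqrt d/N.$$

Apply this on the disjoint cells $2\pi(k+[0,1)^d)/N$. Since $\mathcal M$ is bounded on weak $L_2(\mathbb T^d)$, (4.7) yields $\#\{k:|\alpha_k|>\lambda\}\le C/\lambda$. This is the first assertion.

*The upper bounds in (1.5).* For $n\ge N$, the Fourier basis gives $\sigma_n\le Cn^{-1/2}$. For $n\ge CN^{d-1}$, Lemma 4.4 with $B=0$ gives $\sigma_n\le Cn^{-s/d}$.

For $n\le N$ we use ridgelets. Let $\mathcal E$ extend a function on $X_N$ by constants on the cells $x+[0,1/N)^d$. This is an isometry into $L_2(Q)$. If $(r_i)$ is the ridgelet frame, scaled to have upper bound $1$, then $(\mathcal E^*r_i)$ is an $A_0$-frame on $X_N$, with coefficients $\langle\mathcal Ef,r_i\rangle$.

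The cells meeting the hyperplane have total volume at most $C/N$, and $g$ is bounded. On the other cells we apply (4.4) with $r=1$. Altogether $\|\mathcal Ef-f\|_2\le CN^{-1/2}$, and (1.2) gives $\sigma_n\le C(n^{-s/d}+N^{-1/2})$.

*The lower bounds in (1.5).* In view of (4.2), it remains to prove $E_n\ge cn^{-s/d}$ for $n\le cM$. This is the usual hypercube argument, which we spell out for frames.

Let $q\le N/4$ be a positive integer. Let $\chi$ be smooth, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. The $q^d$ functions $g_l=cq^{-s}\chi(qx-l)$, $l\in\{0,\dots,q-1\}^d$, have disjoint supports. They satisfy $\|g_l\|_X^2\asymp a^2$, where $a^2=q^{-2s-d}$, and all sums $\sum\pm g_l$ belong to $\mathcal F^s$.

Choose the signs at random, and let $\tau_i^2$ be the mean of $|\alpha_i|^2$. Then $\tau_i^2\le Ca^2$ by Bessel's inequality, and $\sum\tau_i^2\ge cq^da^2$ by (1.3). The mean of $|\alpha_i|^4$ is at most $3\tau_i^4$.

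Take $\epsilon$ to be a large constant multiple of $a$. Since $\min(t,\epsilon^2)\ge t-t^2/\epsilon^2$, the mean of $R(\epsilon)$ is at least $cq^da^2$. By (1.1), some choice of signs has $\sigma_n^2\ge cq^{-2s}$ whenever $n\le cq^d$. Taking $q^d$ to be a sufficiently large multiple of $n$, up to rounding, completes the proof. ∎

## 5 Random designs

By Theorems 4.1 and 4.3, no separated designs allow a smaller $p$ than the lattice does. For $d\ge3$, random designs are strictly worse.

**Theorem 5.1** *Let $s>d/2$, and let $X$ consist of $M=N^d$ independent uniform points of $Q$. With probability at least $1-C/M$, both of the following hold.*

1. *For every $A$-frame on $X$ and every $\epsilon>0$, the coefficients of $f_{u,b}$ satisfy*
$$\mathbb E\,R(\epsilon)\ge c\min\Big(\frac{N^{d-1}\epsilon^2}{\log N},\ \frac1N\Big). \tag{5.1}$$
*Moreover, $\mathbb E\sigma_n^2\ge c/N$ for $n\le cN^{d-1}/\log N$.*
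2. *There is an orthonormal basis in which $\sup_{f\in\mathcal F^s}\|\alpha(f)\|_{w\ell_p}\le C$ for $p=2-2/d$.*

Here $\mathbb E$ still refers only to the hyperplane, and the frame may be chosen after seeing $X$. By (1.1), the first assertion forces a $w\ell_p$ norm of at least $cN^{-1/2}(N^{d-1}/\log N)^{1/p-1/2}$. This tends to infinity for every $p<2-2/d$. The second assertion gives $R(M^{-1/2})\le C/N$, so the third row of the table follows.

We shall use two known results.

*Uniform approximation* ([19]; see also [24, Theorem 2] with $k=0$). On the unit ball, a probability average of the functions $H(u\cdot z-b)$, $|b|\le1$, is within $Cm^{-1/2-1/(2d)}$ of a convex combination of $m$ of them, in the supremum norm.

*Relative deviations* (a consequence of the Vapnik–Chervonenkis inequality [3, Theorem 5.1]). Suppose a class of sets has at most $S$ traces on any $2M$ points. With probability at least $1-\delta$, every set $E$ of the class contains at most

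$$2M\,\mathbb P(E)+4\log(4S/\delta) \tag{5.2}$$

of $M$ independent points with law $\mathbb P$.

**Lemma 5.2** *Let $Z=NX$. With probability at least $1-2/M$, the following holds for all finite complex measures $\mu$ on $S^{d-1}\times[-2L,2L]$. If $G(z)=\int H(u\cdot z-b)\,d\mu$, then*

$$\sum_{z\in Z}|G(z)|^2\le C\int_{NQ}|G|^2+C\|\mu\|_{TV}^2\log N. \tag{5.3}$$

**Proof of Lemma.** Consider the sets

$$E=\Big\{z\in NQ:\ \Big|\sum_{l=1}^m\lambda_lH(u_l\cdot z-b_l)\Big|>t\Big\}$$

with real parameters. On $2M$ points, each half-space has at most $(2M+1)^{d+1}$ traces. Once these traces are fixed, $E$ is determined by two half-spaces of $\mathbb R^m$, which leaves at most $(2M+1)^{2m+2}$ possibilities. So $\log S\le Cm\log N$.

Apply (5.2) with $\delta=M^{-m}$, and sum the exceptional probabilities over $m\ge1$. With probability at least $1-2/M$, all these sets satisfy

$$\#(Z\cap E)\le2|E|+Cm\log N.$$

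We may assume that $\mu$ is real with $\|\mu\|_{TV}=1$. Let $0<\eta\le1$. After a dilation, apply uniform approximation to the positive and negative parts of $\mu$. This gives a combination $G_\eta$ of $m\le C\eta^{-2d/(d+1)}$ half-spaces with $|G-G_\eta|\le\eta/4$ on $NQ$. Taking $E=\{|G_\eta|>3\eta/4\}$, we get

$$\#\{z\in Z:|G|>\eta\}\le2\,|\{z\in NQ:|G|>\eta/2\}|+C\eta^{-2d/(d+1)}\log N.$$

Multiply by $2\eta$ and integrate over $(0,1)$. The last term is integrable because $2d/(d+1)<2$, and (5.3) follows. ∎

**Proof of Theorem 5.1.** By Chebyshev's inequality, $\|g_0\|_X\ge c$ outside an event of probability $C/M$. Assume this bound and (5.3).

Let $v\in\ell_2(Z)$ with $\|v\|\le1$, and let $0<h\le1$. Put

$$\beta=T_hv\,1_{\{|T_hv|>\theta\}},\qquad G(z)=\iint\beta(u,b)\,\psi\Big(\frac{u\cdot z-b}h\Big)db\,du.$$

The function $G$ has the form required in Lemma 5.2, with $\|\mu\|_{TV}\le C\|\beta\|_1\le C\|\beta\|_2^2/\theta$. By (2.2) and duality, $\|G\|_{L_2(NQ)}\le Ch^{(d+1)/2}\|\beta\|_2$. Thus

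$$\|\beta\|_2^2=\sum_zv(z)\overline{G(z)}\le Ch^{(d+1)/2}\|v\|\,\|\beta\|_2+C\,\frac{\sqrt{\log N}}\theta\,\|\beta\|_2^2.$$

Let $\theta_0$ be a large constant multiple of $\sqrt{\log N}$. For $\theta=\theta_0$ the last term can be absorbed, and we conclude that

$$\iint_{\{|T_hv|>\theta_0\}}|T_hv|^2\le Ch^{d+1}\|v\|^2. \tag{5.4}$$

Now take any $A$-frame. Apply (2.4) to $\zeta(z)=\psi((u\cdot z-b)/h)$ and integrate in $(u,b)$. This gives

$$\sum_i\iint|T_hv_i|^2\ge AhM\|g_0\|_X^2\ge chM.$$

By (5.4) and (2.3), values above $\theta_0$ contribute at most $Ch^{d+1}M$ to the left-hand side. Fixing a small constant $h$ and using (2.1), we obtain $\sum_iI_{v_i}(\theta_0)\ge cM$. Hence, for all $\theta>0$,

$$\sum_iI_{v_i}(\theta)\ge cM\min(1,\theta^2/\log N).$$

By (2.5), this is (5.1). The bound on $\sigma_n$ follows from (1.1) with $\epsilon^2=(\log N)/M$.

For the second assertion, apply (5.2) to slabs and to cubes with $\delta=1/M$. The hypotheses of Lemma 4.4 then hold with $B=C\log N$. Since $s>d/2$, we have $n^{2-2s/d}\log N\le CM$ for $1\le n\le M$, so the first term in (4.5) is at most $C/n$. Therefore $\sigma_n^2\le Cn^{-1/(d-1)}$ for all $n\ge1$. By (1.1), this is the stated bound. ∎

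## 6 Pixel averages

One may suspect that the obstruction comes from evaluating a discontinuous function at points. We show that it persists under local averaging.

Let $\varrho$ be a bounded, compactly supported function which is not zero almost everywhere, and put

$$S_Nf(x)=\int f(x+y/N)\varrho(y)\,dy,\qquad x\in X_N.$$

Ordinary pixel averages correspond to $\varrho=1_Q$. In this section, constants may also depend on $\varrho$.

**Theorem 6.1** *For $N\ge N_0$, every $A$-frame on $X_N$ satisfies*

$$\mathbb E\,\sigma_n(S_Nf_{u,b})^2\ge c/N\qquad(n\le cN).$$

*Consequently, $\sup_{u,b}\|\alpha(S_Nf_{u,b})\|_{w\ell_p}\ge cN^{1/p-1}$ for $0<p<1$.*

The proof is an uncertainty argument in the spirit of [12]. Because of aliasing, the same part of a frame element can be recovered from two transverse families of slabs, and it cannot be concentrated in both.

**Proof of Theorem 6.1.** With the notation of section 2, put

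$$\varphi_i(y)=\gamma(y)\sum_za_i(z)\varrho(y-z).$$

Formula (2.5) holds for $S_Nf_{u,b}$, with $\varphi_i$ in place of $v_i$. The translates of $\varrho$ have bounded overlap and $|\nabla\gamma|\le C/N$. Therefore

$$\|\varphi_i\|_2\le C\|a_i\|,\qquad\|\hat\varphi_i-\hat\varrho\,\hat v_i\|_2\le C\|a_i\|/N. \tag{6.1}$$

Both $\hat\varrho$ and $\hat\psi$ are analytic and not identically zero. We can thus choose linearly independent vectors $\xi_1$ and $\xi_2=\xi_1+2\pi e_1$ at which $\hat\varrho(\xi)\hat\psi(-|\xi|)$ does not vanish. Let $\chi\ne0$ be a Schwartz function with $\hat\chi$ supported in a sufficiently small ball about the origin.

For $\beta\in L_1\cap L_2(S^{d-1}\times\mathbb R)$, let $\hat\beta(u,\tau)$ be the Fourier transform in $b$. Define $B_j\beta$, for $j=1,2$, by

$$\widehat{B_j\beta}(\tau u)=\frac{\hat\chi(\tau u-\xi_j)}{\hat\varrho(\tau u)\hat\psi(-\tau)}\,\hat\beta(u,\tau),\qquad\tau>0.$$

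The multiplier is smooth and supported near $\xi_j$. Hence $\|B_j\beta\|_2\le C\|\beta\|_2$. Fourier inversion in polar coordinates also gives

$$|B_j\beta(y)|\le C\int_{\Sigma_j}\int_{\mathbb R}\frac{|\beta(u,b)|}{(1+|u\cdot y-b|)^2}\,db\,du,$$

where $\Sigma_j$ is a small cap about $\xi_j/|\xi_j|$. The two caps are uniformly transverse, so

$$\int_{NQ}|B_1\beta|\,|B_2\beta|\le CN^{d-2}\|\beta\|_1^2. \tag{6.2}$$

Let $U_i=T_1\varphi_i$, whose transform in $b$ is $\hat\varphi_i(\tau u)\hat\psi(-\tau)$, and let

$$W_i(y)=\sum_zv_i(z)e^{-i\xi_1\cdot z}\chi(y-z).$$

Since $Z\subset\mathbb Z^d$, replacing $\xi_1$ by $\xi_2$ leaves $W_i$ unchanged. By (6.1), we therefore have for both values of $j$

$$\|B_jU_i-e^{i\xi_j\cdot y}W_i\|_2\le C\|a_i\|/N. \tag{6.3}$$

Put $\beta_i=U_i1_{\{|U_i|>\theta\}}$. By (2.1), (2.2) and (6.1),

$$\|U_i\|_2\le C\|a_i\|,\qquad\|\beta_i\|_1\le C\|a_i\|^2/\theta,\qquad\|U_i-\beta_i\|_2^2\le CI_{\varphi_i}(\theta).$$

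We expand the product $B_1U_i\cdot B_2U_i$ according to $U_i=\beta_i+(U_i-\beta_i)$. Using (6.2), (6.3) and $\|a_i\|\le1$, we obtain

$$\int_{NQ}|W_i|^2\le C\|a_i\|\,I_{\varphi_i}(\theta)^{1/2}+C\big(N^{d-2}\theta^{-2}+N^{-1}\big)\|a_i\|^2. \tag{6.4}$$

On the other hand, (2.4) shows that for large $N$

$$\sum_i\int_{NQ}|W_i|^2\ge A\sum_z\gamma(z)^2\int_{NQ}|\chi(y-z)|^2dy\ge cM.$$

Take $\theta=C_2N^{d/2-1}$ with $C_2$ large, and sum (6.4) over $i$. By (2.3) and Cauchy–Schwarz, $\sum_iI_{\varphi_i}(\theta)\ge cM$. Thus $\mathbb ER(C_2/N)\ge c/N$, and both assertions follow from (1.1). ∎

## 7 Discussion

### 7.1 What remains of the ridgelet advantage

Our results are compatible with the good behavior of digital ridgelets at moderate accuracy. By (1.5), their continuum rate is attainable on the lattice down to an error of order $N^{-1/2}$, and this takes only about $N^{d/(2s)}$ coefficients. Reducing that error by a sufficiently large constant factor takes at least $cN$ coefficients in any $A$-frame.

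As in [5], we have measured the sparsity of the coefficients $\langle f,\phi_i\rangle$. For orthonormal and well-conditioned bases, this is equivalent to studying best $n$-term approximation. The bounds do not apply to a nonlinear search in a redundant dictionary, which may simply contain all sampled half-spaces.

### 7.2 Remaining questions

The upper bounds in (1.5) use different frames in different ranges of $n$. We have not determined which error curves a single frame can realize.

For random designs the exponent is exact, but we do not know whether the logarithm in (5.1) can be removed.

For local averages we have proved only a lower bound, and only for $n\le cN$. The behavior for larger $n$ should depend on the decay of $\hat\varrho$. The proof needs $\hat\varrho$ to be nonzero at two frequencies that are congruent modulo $2\pi\mathbb Z^d$, so it says nothing about ideal band-limiting filters.
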